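# Conditions on the data for uniqueness and logarithmic stability of Lagrange multipliers in semilinear elliptic optimal control with pointwise state and control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dual variables of a semilinear elliptic problem with distributed control, constant control bounds and a pointwise lower bound on the state, in dimensions two and three. The state bound is assumed to be the state of a bounded function $u_c$, as every constant bound is. The active sets may overlap in any way. We prove that the Lagrange multiplier is unique at every stationary point and for every desired state, unless a control bound lies in an exceptional set that does not depend on the objective. This set is Lebesgue null if $u_c$ and the domain are smooth. Outside it, the strong second order sufficient condition passes to the Moreau-Yosida regularization with no hypothesis on the dual variables. If $u_c$ lies uniformly between the control bounds, the multiplier is always unique and obeys a logarithmic error bound. The logarithm is unavoidable: in an example with constant bounds, the regularized controls converge at an algebraic rate in the penalty parameter $\gamma$, while the error of the adjoint states stays above $c(\log\gamma)^{-3}$.

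**MSC:** 49K20, 49K40, 35R35, 35B60

**keywords:** Optimal control, state constraints, uniqueness of Lagrange multipliers, Moreau-Yosida approximation, obstacle problem, unique continuation

## 1 Introduction

This paper concerns the dual variables of the problem

$$
\left.
\begin{aligned}
\min\quad &J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\
&Ay+d(x,y)=u\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega .
\end{aligned}
\right\}\tag{P}
$$

The multiplier of the state constraint is a measure [4]. Without control bounds the adjoint state equals $-\nu u$, so the control determines the dual variables. With control bounds, only a truncation of the adjoint state can be read off from the control. Where both constraints are active, the multiplier may then fail to be unique.

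This is an obstacle to the second order analysis of regularization methods. Krumbiegel, Neitzel and Rösch [12] found a sufficient optimality condition for the Moreau-Yosida regularization [10] by identifying it with a virtual control problem. To deduce this condition from one for (P), they assume that the dual variables are unique, see [12, Corollary 3] and [13]. The same hypothesis appears in the analysis of augmented Lagrange methods [11, Section 6].

The available criteria for uniqueness refer to the unknown solution. This is true of abstract conditions [15] and of the separation of the active sets, used for mixed constraints in [2]. The closest earlier result is due to Casas and Tröltzsch [5]. They obtain uniqueness by unique continuation, essentially when the contact set is Lebesgue null and every component of its complement contains an open set on which the control bounds are inactive. Regularization error estimates are known for the primal variables [9, 13]. We know of none for the dual variables with overlapping active sets.

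We replace the hypotheses on the solution by hypotheses on the data. Throughout, $A$ is symmetric with Lipschitz coefficients, and

$$u_c:=Ay_c+d(\cdot,y_c)\in L^\infty(\Omega),\qquad \partial_{n_A}y_c=0 .$$

In section 3 we define a set $\mathcal E\subset\mathbb R$, independent of $y_d$ and $\nu$, and show that all multipliers are unique if $u_a,u_b\notin\mathcal E$. This condition holds whenever $u_a<u_c<u_b$ a.e. For a constant $y_c$ and $d=d(y)$, the set $\mathcal E$ is a single point. If $u_c$ is of class $C^3$ and $\Omega$ is of class $C^3$ or a convex polytope, then $\mathcal E$ is a null set. In finite dimensions, generic uniqueness is obtained with one parameter per constraint [16]. Here two numbers suffice for a continuum of constraints.

In section 4 we prove a logarithmic error bound for the dual variables, provided that $u_c$ lies uniformly between $u_a$ and $u_b$. Section 5 applies these results to the Moreau-Yosida regularization. The examples in section 6 show that neither the exceptional set nor the logarithm can be removed.

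The proofs rest on the observation that a component of $\{y>y_c\}$ on which the control is saturated carries a solution of an obstacle problem. From the theory of that problem we borrow quadratic growth and nondegeneracy [3], and the idea of removing singularities along a monotone family [6, 14]. Propagation of smallness along chains of balls is a standard tool for Cauchy problems [1].

## 2 Assumptions and properties of the state and adjoint equations

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_s$ for the norm of $L^s(\Omega)$. For measures on $\bar\Omega$, $\|\cdot\|_{\mathcal M}$ is the total variation and $\|\cdot\|_*$ is the norm dual to $C^{0,1}(\bar\Omega)$. Open sets and components are understood relative to $\bar\Omega$, and $\Omega_R(x):=\bar\Omega\cap B_R(x)$.

**Assumption 1.**

- *$\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$. We have $y_d\in L^2(\Omega)$ and real numbers $\nu>0$, $u_a<u_b$.*
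- *$Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$.*
- *$d$ is measurable in $x$ and of class $C^2$ in $y$. The functions $d,d_y,d_{yy}$ are bounded at $y=0$, and $d_{yy}$ is locally Lipschitz in $y$, uniformly in $x$. Moreover $d_y\ge0$, and $d_y>0$ on $\Omega'\times\mathbb R$ for a set $\Omega'$ of positive measure.*
- *$y_c$ solves the state equation for some right-hand side $u_c\in L^\infty(\Omega)$.*

The control-to-state map $G:L^2(\Omega)\to H^1(\Omega)\cap C(\bar\Omega)$ is order preserving, Lipschitz on bounded sets and of class $C^2$, see [4, 17]. Let $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$, and let $\Pi$ be the projection onto $[u_a,u_b]$. For a feasible control $\bar u$ we put

$$\bar y=G(\bar u),\qquad w=\bar y-y_c\ge0,\qquad S=\{w=0\}.$$

With $D(v):=d(\cdot,y_c+v)-d(\cdot,y_c)$ we have

$$Aw+D(w)=\bar u-u_c.\tag{1}$$

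For bounded $v,v'$, we can write $D(v)-D(v')=m(v-v')$ with a bounded function $m\ge0$.

Let $a$ be the bilinear form of $A$, and $a_m(v,\varphi)=a(v,\varphi)+(mv,\varphi)$. Equations and inequalities in an open set $O\subset\bar\Omega$ are meant weakly, with test functions in $H^1(\Omega)$ compactly supported in $O$. They thus include the Neumann condition on $O\cap\Gamma$. We use the following known facts.

**Proposition 1.** *Let $0\le m\le M$ and $R\le1$. There are constants $C,c>0$, $H\ge1$ and $\beta,\vartheta\in(0,1)$, depending only on $\Omega$, $A$ and $M$, with the following properties.*

*(i) If $Av+mv=f$ in $\Omega_R(x)$, then*
$$\sup_{\Omega_{R/2}(x)}|v|+R^\beta[v]_{C^{0,\beta}(\Omega_{R/2}(x))}\le CR^{-N}\|v\|_{L^1(\Omega_R(x))}+CR^{2-N/2}\|f\|_{L^2(\Omega_R(x))}.$$

*(ii) Let $v\ge0$ be continuous with $Av+mv\ge0$ in a connected open set $O$. Then $v>0$ or $v\equiv0$ in $O$. If $O=\bar\Omega$, then $v\ge c\|v\|_1$.*

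*(iii) If $0\le v\le M$ and $|Av|\le M$ in $\bar\Omega$, then*
$$v(x)\le H\big(v(x')+|x-x'|^2\big)\qquad\text{for all }x,x'\in\bar\Omega.\tag{2}$$

*(iv) If $Av+mv=0$ in $B_{4R}(x)\subset\Omega$, then*
$$\|v\|_{L^2(B_{2R}(x))}\le C\|v\|_{L^2(B_R(x))}^{\vartheta}\|v\|_{L^2(B_{4R}(x))}^{1-\vartheta}.$$

Items (i)–(iii) are the De Giorgi-Moser estimates and the Harnack inequalities [7, Chapter 8]. They need only measurable coefficients, so they extend to $\Gamma$ by bi-Lipschitz flattening and even reflection. Item (iv) is the three-ball inequality [1]. It implies unique continuation from open sets.

For $u\in U_{ad}$ let $L_u=A+d_y(\cdot,G(u))$. These operators are uniformly coercive. For a measure $\sigma$, the function $L_u^{-1}\sigma$ is defined by transposition. The map $L_u^{-1}$ is bounded into $W^{1,s}(\Omega)$ for $s<N/(N-1)$, hence into $L^{5/2}(\Omega)$, uniformly in $u$ [4]. It sends weak-$*$ convergent sequences to strongly convergent ones in $L^2(\Omega)$.

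Every nonnegative measure is a weak-$*$ limit of nonnegative bounded densities of the same mass, with supports shrinking to its support. By Caccioppoli's inequality, $L_u^{-1}\sigma$ is therefore a local $H^1$ solution of the homogeneous equation outside $\operatorname{supp}\sigma$.

**Lemma 1.** *Let $L_u=A+m$, $e=L_u^{-1}\sigma$ and $e_k=\max\{-k,\min\{e,k\}\}$ for $k>0$.*

*(i) We have $e_k\in H^1(\Omega)$ and $\|\nabla e_k\|^2\le Ck\|\sigma\|_{\mathcal M}$. For $z\in H^1(\Omega)\cap C(\bar\Omega)$, we have $a_m(e_k,z)\to\int z\,d\sigma$ as $k\to\infty$.*

*(ii) If $0\le v\in H^1(\Omega)\cap C(\bar\Omega)$ and $L_uv\ge g\in L^\infty(\Omega)$, then $(g,|e|)\le\int v\,d|\sigma|$.*

*Proof.* Suppose first that $\sigma$ is a bounded function. Testing with $e_k$ gives the gradient bound. By Kato's inequality, $\ell:=|\sigma|-L_u(\pm e-k)_+$ is a nonnegative functional, and $\ell(1)\le\|\sigma\|_{\mathcal M}$. Hence $|\ell(z)|\le\|\sigma\|_{\mathcal M}\|z\|_\infty$. Since $e_k=e-(e-k)_++(-e-k)_+$,
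$$|a_m(e_k,z)|\le5\|\sigma\|_{\mathcal M}\|z\|_\infty .$$
Kato's inequality also gives $(g,|e|)\le a_m(v,|e|)\le\int v\,d|\sigma|$. All three estimates pass to general $\sigma$ by approximating its positive and negative parts.

The limit in (i) holds for Lipschitz $z$, because $e_k\to e$ in $W^{1,1}(\Omega)$. The uniform bound extends it to all $z\in H^1(\Omega)\cap C(\bar\Omega)$. ∎

For $u\in U_{ad}$ and a measure $\mu\ge0$ we define
$$p(u,\mu)=L_u^{-1}(G(u)-y_d-\mu),\qquad q(u,\mu)=-p(u,\mu)/\nu .$$
A *multiplier* at a feasible control $\bar u$ is a measure $\bar\mu$ with

$$\bar\mu\ge0,\qquad\operatorname{supp}\bar\mu\subset S,\qquad\bar u=\Pi q(\bar u,\bar\mu).\tag{3}$$

If a multiplier exists, we call $\bar u$ *stationary* and write $\bar p=p(\bar u,\bar\mu)$, $\bar q=-\bar p/\nu$. Lemma 1 then gives $\bar u\in H^1(\Omega)$, as observed in [5]. A local solution is stationary if the linearized Slater condition $w+L_{\bar u}^{-1}(u_0-\bar u)>0$ holds in $\bar\Omega$ for some $u_0\in U_{ad}$, see [4] and [12, Theorem 3].

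We record two estimates. Subtracting two adjoint equations yields

$$\|p(u,\mu)-p(u',\mu)\|\le C(1+\|\mu\|_{\mathcal M})\|u-u'\|.\tag{4}$$

Testing with $1$ shows $\|L_u^{-1}\mu\|_1\ge c\|\mu\|_{\mathcal M}$. Proposition 1(ii) and approximation then give $q(u,\mu)\ge c\|\mu\|_{\mathcal M}-C$. Thus there is $C_0>0$, independent of $u$, such that

$$\mu\ge0,\quad\|\mu\|_{\mathcal M}\ge C_0\quad\Longrightarrow\quad\Pi q(u,\mu)\equiv u_b.\tag{5}$$

## 3 Uniqueness of the dual variables

### 3.1 Components with saturated control

For an open set $U\subset\bar\Omega$ let
$$V(U)=\{v\in H^1(\Omega):v=0\text{ a.e. outside }U\}.$$
The *torsion function* $T\in V(U)$ is defined by $a_1(T,v)=(1,v)$ for all $v\in V(U)$. The weak maximum principle gives $0\le T\le1$ and shows that $T$ increases with $U$. We always use the representative that is continuous in $U$ and zero on $\bar\Omega\setminus U$.

**Definition 1.** *For $b\in\mathbb R$, a $b$-profile is a nonnegative function $W\in H^1(\Omega)\cap C(\bar\Omega)$ with*

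$$AW+D(W)=(b-u_c)\chi_{\{W>0\}}\quad\text{in }\bar\Omega.\tag{6}$$

*It is regular if the torsion function of $\{W>0\}$ is continuous on $\bar\Omega$. The exceptional set $\mathcal E$ consists of all $b$ for which $\{u_c=b\}$ has positive measure or some $b$-profile is not regular.*

The set $\mathcal E$ depends only on $\Omega$, $A$, $d$ and $y_c$.

**Lemma 2.** *Let $\bar u$ be feasible. Then $\bar u=u_c$ a.e. on $S$. If $U$ is a union of components of $\{w>0\}$ and $\bar u=b$ a.e. in $U$, then $w\chi_U$ is a $b$-profile.*

*Proof.* Since $w\in H^2_{loc}(\Omega)$, the function $f=Aw$ vanishes a.e. on $S$. With (1), this is the first claim.

The function $W=w\chi_U$ is continuous. For $t>0$, the sets $\{w\ge t\}\cap U$ and $\{w\ge t\}\setminus U$ are compact and disjoint, so $(w-t)_+\chi_U\in H^1(\Omega)$. Letting $t\to0$ gives $W\in H^1(\Omega)$ and $\nabla W=\chi_U\nabla w$.

Test $Aw=f$ with $\varphi\min\{W/t,1\}$, where $\varphi\ge0$ is Lipschitz. The term in which the minimum is differentiated is nonnegative. As $t\to0$, we obtain
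$$a(W,\varphi)\le\int_Uf\varphi .$$
The same inequality holds with $\{w>0\}\setminus U$ in place of $U$. The two sides of their sum are $a(w,\varphi)$ and $(f,\varphi)$, which are equal. Hence both inequalities are equalities, and (6) follows. ∎

### 3.2 A uniqueness criterion

**Theorem 1.** *Let Assumption 1 hold and let $u_a,u_b\notin\mathcal E$. Then, for every $y_d\in L^2(\Omega)$ and $\nu>0$, every local solution of (P) is stationary, and every stationary control has exactly one multiplier.*

*Proof.* *Existence.* By Proposition 1(ii), the linearized Slater condition holds with $u_0=u_b$, unless $\bar u\equiv u_b$ and $S\ne\emptyset$. In that case Lemma 2 shows that $w$ is a $u_b$-profile and that $u_c=u_b$ a.e. on $S$. Hence $|S|=0$, and the torsion function of $\{w>0\}$ is $\chi_{\{w>0\}}$. It is discontinuous, contrary to $u_b\notin\mathcal E$.

*Uniqueness.* Let $\mu_1,\mu_2$ be multipliers at $\bar u$. Put $q_i=q(\bar u,\mu_i)$, $\sigma=(\mu_1-\mu_2)/\nu$ and $e=q_1-q_2=L_{\bar u}^{-1}\sigma$. By (3), $e=0$ wherever $u_a<\bar u<u_b$. By Lemma 2 and $u_a,u_b\notin\mathcal E$, this includes almost all of $S$.

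Let $O$ be a component of $\{w>0\}$. In $O$ the functions $q_1,q_2,\bar u$ are continuous and $L_{\bar u}e=0$. If $\bar u$ takes a value in $(u_a,u_b)$ in $O$, then $e$ vanishes on an open subset of the connected set $O\cap\Omega$. As in [5], unique continuation gives $e=0$ in $O$. Otherwise $\bar u\equiv u_a$ or $\bar u\equiv u_b$ in $O$. Let $U^a$ and $U^b$ be the unions of the components of these two kinds. We have shown that $e=0$ a.e. outside $U^a\cup U^b$.

Let $U$ be one of these two sets and $T$ its torsion function. By Lemma 2, $T$ is continuous on $\bar\Omega$. Moreover $e_k\chi_U\in V(U)$, since $\bar u\in H^1(\Omega)$ and
$$e_k\chi_{U^b}=e_k\frac{\bar u-u_a}{u_b-u_a},\qquad e_k\chi_{U^a}=e_k-e_k\chi_{U^b}.$$

Write $L_{\bar u}=A+m$. Given $\varphi\in L^\infty(\Omega)$, let $z\in V(U)$ solve $a_m(z,v)=(\varphi,v)$ for all $v\in V(U)$. Comparison gives $|z|\le L_{\bar u}^{-1}|\varphi|$, so $z$ is bounded. Since $a_1(z,v)=(\varphi+(1-m)z,v)$, a second comparison gives $|z|\le CT$. Also $z$ is continuous in $U$. Hence $z$ is continuous on $\bar\Omega$ and vanishes on $S$.

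Both $z$ and $\nabla z$ vanish a.e. outside $U$. Lemma 1 therefore yields
$$\int_U\varphi e=\lim_{k\to\infty}a_m(z,e_k\chi_U)=\lim_{k\to\infty}a_m(z,e_k)=\int z\,d\sigma=0 .$$
Thus $e=0$ a.e. in $\Omega$, and so $\sigma=0$. ∎

### 3.3 Size of the exceptional set

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $b<u_c$ a.e. or $b>u_c$ a.e., then $b\notin\mathcal E$.*

*(ii) Let $u_c\in C(\bar\Omega)$, and let $\mathcal B$ be the set of all $b$ for which $\{u_c<b\}$ has finitely many components. Then $\mathcal E\cap\mathcal B$ has Hausdorff dimension at most $(N-2)/2$.*

*(iii) If $u_c$ is the restriction of a function in $C^3(\mathbb R^N)$, and $\Omega$ is of class $C^3$ or a convex polytope, then $\mathcal E$ is Lebesgue null.*

*Proof.* (i) If $b<u_c$, testing (6) with $W$ gives $W=0$. If $b>u_c$, Proposition 1(ii) gives $W\equiv0$ or $W>0$ in $\bar\Omega$. In each case the torsion function is constant.

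(ii) Only countably many level sets of $u_c$ have positive measure. It remains to consider values of $b$ with an irregular profile.

*Step 1: a countable decomposition.* A $b$-profile $W$ is a supersolution in $\{u_c<b\}$. On each component of this set it is therefore positive or identically zero. For a finite set $F\subset\Omega\cap\mathbb Q^N$, let $O_F(b)$ be the union of the components of $\{u_c<b\}$ that meet $F$. This set increases with $b$. If $b\in\mathcal B$, then for some $F$

$$\{W>0\}\cap\{u_c<b\}=O_F(b).\tag{7}$$

For $j\in\mathbb N$, let $\mathcal E_{F,j}$ be the set of $b\in[-j,j]$ that admit a profile $W_b$ satisfying (7) and a point $x_b$ with
$$W_b(x_b)=0,\qquad\limsup_{x\to x_b}T_b(x)\ge1/j .$$
Here $T_b$ is the torsion function of $U_b=\{W_b>0\}$. These countably many sets cover the values in question. We fix $F$ and $j$, and choose $W_b,x_b$ for each $b\in\mathcal E_{F,j}$. By (6) the profiles are uniformly bounded, and they satisfy (2) with a common constant.

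*Step 2: strict monotonicity.* Let $b<b'$ lie in $\mathcal E_{F,j}$. We claim that
$$b-u_c\le(b'-u_c)\chi_{U_{b'}}\quad\text{in }U_b .$$
This is clear in $U_{b'}$. A point of $U_b\setminus U_{b'}$ is not in $O_F(b)$, since $O_F(b)\subset O_F(b')\subset U_{b'}$. By (7), $u_c\ge b$ at such a point, which proves the claim.

Testing the difference of the equations (6) with $v=(W_b-W_{b'})_+$ now gives $a(v,v)\le0$. Since $v(x_b)=0$, we get $v=0$. Thus $Z=W_{b'}-W_b\ge0$ and $U_b\subset U_{b'}$.

For a fixed $M\ge1$ and all $0\le v\in V(U_b)$, it follows that
$$a_M(Z,v)\ge(b'-b)(1,v),\qquad a_M(T_b,v)\le M(1,v).$$
Testing with $((b'-b)T_b/M-Z)_+$ yields

$$W_{b'}\ge Z\ge\frac{b'-b}{M}\,T_b\quad\text{in }\bar\Omega.\tag{8}$$

*Step 3: a jump of the torsion functions.* Let $b_-<b<b_+$ lie in $\mathcal E_{F,j}$, with both gaps at least $h$. By (8), $W_{b_+}(x_b)\ge h/(jM)$. By (2), $U_{b_+}$ contains $\Omega_{c\sqrt h}(x_b)$. Since $T_{b_+}\ge T_b$, we have $T_{b_+}(x_b)\ge1/j$. Proposition 1(i) gives
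$$T_{b_+}(x)\ge\frac1j-C\Big(\frac{|x-x_b|}{\sqrt h}\Big)^\beta\quad\text{in }\Omega_{c\sqrt h/2}(x_b).$$
On the other hand, (8) and (2) give
$$T_{b_-}(x)\le\frac Mh W_b(x)\le\frac{MH}{h}|x-x_b|^2 .$$
Hence $T_{b_+}-T_{b_-}\ge1/(2j)$ on a set of measure at least $ch^{N/2}$.

Let $s=6$ if $N=3$, and let $s\in[2,\infty)$ be arbitrary if $N=2$. Since $V(U_{b_-})\subset V(U_{b_+})$, Galerkin orthogonality and Sobolev's inequality give
$$\int_\Omega(T_{b_+}-T_{b_-})=a_1(T_{b_+}-T_{b_-},T_{b_+}-T_{b_-})\ge c\|T_{b_+}-T_{b_-}\|_s^2\ge ch^{N/s}.$$

*Step 4: counting.* Let $b_1<\dots<b_n$ be $h$-separated points of $\mathcal E_{F,j}$. Summing the last inequality over consecutive triples gives $(n-2)ch^{N/s}\le2|\Omega|$. So $\mathcal E_{F,j}$ has upper box dimension at most $N/s$, and (ii) follows.

(iii) By Sard's theorem, almost every $b$ is a regular value of $u_c$ and of its restriction to $\Gamma$, respectively to the affine hull of each face of any dimension. For such $b$, each $x\in\bar\Omega$ has a neighborhood in which $\{u_c<b\}$ is empty or connected. Indeed, if $u_c(x)=b$, then $u_c$ can serve as a local coordinate along the stratum containing $x$. Compactness gives $b\in\mathcal B$, and (ii) applies. ∎

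**Corollary 1.** *Under Assumption 1, all multipliers are unique if $u_a<u_c<u_b$ a.e. If $y_c$ is constant and $d=d(y)$, they are unique whenever $d(y_c)\notin\{u_a,u_b\}$.*

**Remark 1.** Let $y_c$ be constant and $d=d(y)$. If $d(y_c)\le u_a$, the state constraint is redundant. If $d(y_c)\ge u_b$, at most one control is feasible. Every other problem of this kind satisfies Assumption 2 below.

## 4 Stability of the dual variables

**Assumption 2.** *There is $\kappa>0$ with $u_a+4\kappa\le u_c\le u_b-4\kappa$ a.e. in $\Omega$.*

In this section Assumptions 1 and 2 hold, and $\bar u$ is stationary. Its multiplier $\bar\mu$ is unique by Corollary 1. Constants depend on the data of (P), but not on $\bar u$.

Comparison with constants gives $G(u_b)-y_c\ge c>0$. By (5) it follows that $\|\bar\mu\|_{\mathcal M}\le C_0$, and Lemma 1 gives $\|\nabla\bar u\|\le C$. The function $w$ satisfies (2), and $\bar u$ is continuous in $\{w>0\}$. We split $\Omega$ into
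$$\Omega^-=\{\bar u<u_a+\kappa\},\qquad\Omega^+=\{\bar u>u_b-\kappa\},\qquad\Omega^0=\Omega\setminus(\Omega^-\cup\Omega^+).$$
On $\Omega^0$ the control determines the adjoint state. The next three lemmas carry this information into $\Omega^-$. They use the following consequence of (1):

$$Aw\le-2\kappa\quad\text{a.e. in }\{\bar u<u_a+2\kappa\}.\tag{9}$$

**Lemma 3.** *There is $\theta_0>0$ with $|\Omega^-\cap\{w<t\}|\le Ct^{\theta_0}$ for all $t>0$.*

*Proof.* Put $\zeta=(u_a+2\kappa-\bar u)_+$ and $\Psi(t)=\int_{\{w<t\}}\zeta^2$. Let $Q\subset\Omega$ be a cube of side $s\le1$ that meets $\{w<s^2\}$. By (2), $w<C_1s^2$ in $Q$, with $C_1>1$. For $\eta\in(0,1)$ let
$$Z=\{x\in Q:w(x)\ge\eta s^2\text{ or }\zeta(x)=0\}.$$
Choose $\varphi\in C_c^\infty(Q)$ with $0\le\varphi\le1$, $\int\varphi\ge|Q|/2$ and $|A\varphi|\le Cs^{-2}$. By (9),
$$\kappa|Q|-C|Z|\le-(Aw,\varphi)=-(w,A\varphi)\le C\eta|Q|+C|Z| .$$
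Fixing $\eta$ small, we get $|Z|\ge c|Q|$. Poincaré's inequality then gives
$$\int_Q\zeta^2\le C\int_{Q\cap\{\eta s^2\le w<C_1s^2\}}\zeta^2+Cs^2\int_Q|\nabla\zeta|^2 .$$

We sum over all such cubes of a grid. The grid cubes meeting $\Gamma$ have total volume at most $Cs$. Hence
$$\Psi(\eta s^2)\le C_2\big(\Psi(C_1s^2)-\Psi(\eta s^2)\big)+Cs,$$
and so $\Psi(\eta s^2)\le\frac{C_2}{1+C_2}\Psi(C_1s^2)+Cs$. Iteration gives $\Psi(t)\le Ct^{\theta_0}$. Finally, $\zeta>\kappa$ on $\Omega^-$. ∎

**Lemma 4.** *There is $K\ge1$ with the following property. If $w(x)=t>0$ and $\bar u(x)<u_a+2\kappa$, then a path in $\Omega_{K\sqrt t}(x)\cap\{w>t/(4H)\}$ joins $x$ to a point where $w=2t$ or $\bar u=u_a+2\kappa$.*

*Proof.* Let $O$ be the component of this open set that contains $x$. If no such path exists, then $w<2t$ and $\bar u<u_a+2\kappa$ in $O$. Put
$$v=\Big(w-\frac t{4H}\Big)\chi_O,\qquad\varphi(\xi)=\Big(\exp\big(-\omega|\xi-x|/\sqrt t\big)-\exp(-\omega K/2)\Big)_+ ,$$
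with $\omega>0$ to be chosen. As in Lemma 2, $v\varphi^2\in H^1(\Omega)$. By (9) and $v\le2t$,
$$\frac\kappa t\int v^2\varphi^2\le-a(w,v\varphi^2)\le C\int v^2|\nabla\varphi|^2\le\frac{C\omega^2}{t}\int v^2\big(\varphi^2+\exp(-\omega K)\big).$$
For a small fixed $\omega$, absorption yields
$$\int v^2\varphi^2\le CK^N\exp(-\omega K)\,t^{2+N/2}.$$

By (2), $w(\xi)\ge t/(2H)$ whenever $|\xi-x|^2\le t/(2H)$. Any two points of $\bar\Omega$ are joined in $\bar\Omega$ by a path of length comparable to their distance. Hence $O$ contains a set $\Omega_{c\sqrt t}(x)$ on which $v\ge t/(4H)$. For large $K$ this gives $\int v^2\varphi^2\ge ct^{2+N/2}$, with $c$ independent of $K$. The two bounds contradict each other if $K$ is large enough. ∎

**Lemma 5.** *Given $C'$, there are $k,r_0,c,C>0$ with the following property. Let $0<r\le r_0$ and $0<\varepsilon<r^2/(8H^2)$. Suppose that*
$$L_{\bar u}e=0\text{ in }\{w>\varepsilon\},\qquad\|e\|\le C',\qquad\|e\|_{L^2(\Omega^0)}\le\delta\le1 .$$
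*Then $\|e\|_{L^2(B_{cr}(x))}\le C\delta^{r^k}$ for every $x\in\Omega^-$ with $w(x)\ge r^2$ and $\operatorname{dist}(x,\Gamma)\ge r$.*

*Proof.* *Step 1: interior balls.* The paths of Lemma 4 may touch $\Gamma$, so we push them inward. Take a smooth vector field $X$, $|X|\le1$, that points uniformly into $\Omega$ on $\Gamma$, cf. [8, Lemma 1.5.1.9]. Put
$$P(\xi,s)=\xi+(s-\operatorname{dist}(\xi,\Gamma))_+X(\xi).$$
For $\xi\in\bar\Omega$ and $s$ below a fixed $\bar s\le1$, this map is Lipschitz, and
$$B_{4c_1s}(P(\xi,s))\subset\Omega\cap B_{2s}(\xi)$$
with a fixed $c_1\in(0,1/4]$.

Call $(\xi,s)$ *admissible* if $w(\xi)\ge r^2/(4H)$ and $0<s\le c_2\sqrt{w(\xi)}$. Here $c_2\le1$ is so small that $s\le\bar s$ and $4s^2\le w(\xi)/(2H)$. By (2), we then have $w\ge r^2/(8H^2)>\varepsilon$ in the ball above. Put
$$n(\xi,s)=\|e\|_{L^2(B_{c_1s}(P(\xi,s)))}.$$

A *move* replaces an admissible pair $(\xi,s)$ by an admissible pair $(\xi',s')$ with $|\xi-\xi'|+|s-s'|\le c_3s$. For a small fixed $c_3$, we have $B_{c_1s'}(P(\xi',s'))\subset B_{2c_1s}(P(\xi,s))$. Proposition 1(iv) shows that each move satisfies

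$$n(\xi',s')\le C\,n(\xi,s)^\vartheta.\tag{10}$$

*Step 2: a short chain.* Start at $x$ and apply Lemma 4 repeatedly, ending each path at the first point where one of its two alternatives occurs. The $i$-th path starts at the level $t_i=2^{i-1}w(x)$. Since $w$ is bounded, after $l\le C|\log r|$ paths we reach a point $x^*$ with $\bar u(x^*)=u_a+2\kappa$ and $w(x^*)\ge r^2/(4H)$.

The scale $s_i=c_2\sqrt{t_i/(4H)}$ is admissible along the $i$-th path, and this path lies in a ball of radius $Cs_i$. A maximal $c_3s_i/3$-separated subset of the path thus has a bounded number of points. Since the path is connected, its ends are joined by a bounded number of moves at scale $s_i$. Passing from $s_i$ to $s_{i-1}$ at a junction also takes a bounded number of moves.

Let $s^*=r^{2+N/\beta}$. At $x^*$ we can pass from $s^*$ to $s_l$ in $C|\log r|$ moves. At $x$ we can pass from $s_1$ to $s_x=c_2r/\sqrt{4H}$ in $C|\log r|$ moves. Altogether, at most $C|\log r|$ moves lead from $(x^*,s^*)$ to $(x,s_x)$. Note that $P(x,s_x)=x$.

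*Step 3: the first ball.* By (2), $w>0$ in $\Omega_{cr}(x^*)$. Proposition 1(i), applied to $\bar q$, gives
$$|\bar u(\xi)-\bar u(x^*)|\le Cr^{-N-\beta}|\xi-x^*|^\beta\le Cr^\beta\le\kappa\quad\text{in }\Omega_{2s^*}(x^*),$$
provided $r_0$ is small. The first ball therefore lies in $\Omega^0$, and $n(x^*,s^*)\le\delta$. Iterating (10) proves the claim, since $\vartheta^{C|\log r|}=r^k$ for a fixed $k>0$. ∎

We measure how far a measure $\mu\ge0$ is from satisfying (3) by the residual
$$\mathcal R(\mu)=\|\bar u-\Pi q(\bar u,\mu)\|+\int w\,d\mu .$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. There are $C,\theta>0$ and $\rho_0\in(0,1)$, depending only on the data of (P), with the following property. For every stationary $\bar u$, every $\rho\in(0,\rho_0]$ and every measure $\mu\ge0$ with $\mathcal R(\mu)\le\rho$,*

$$\|p(\bar u,\mu)-\bar p\|+\|\mu-\bar\mu\|_*\le C|\log\rho|^{-\theta}.\tag{11}$$

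*Proof.* *Step 1: reduction.* Suppose $\|\mu\|_{\mathcal M}\ge C_0$. Then (5) gives $\|\bar u-u_b\|\le\rho$, so $w\ge c-C\rho$. For small $\rho$ this contradicts $\int w\,d\mu\le\rho$. Hence $\|\mu\|_{\mathcal M}\le C_0$.

Let $\varepsilon=\sqrt\rho$, and let $\mu'$ be the restriction of $\mu$ to $\{w\le\varepsilon\}$. Then $\|\mu-\mu'\|_{\mathcal M}\le\varepsilon$. It suffices to estimate $\sigma=(\mu'-\bar\mu)/\nu$ and $e=L_{\bar u}^{-1}\sigma$. We have $L_{\bar u}e=0$ in $\{w>\varepsilon\}$, and
$$\|\Pi(\bar q+e)-\bar u\|\le C\varepsilon,\qquad\int w\,d|\sigma|\le C\varepsilon,\qquad\|e\|_{5/2}+\|\nabla e\|_{4/3}\le C .$$

*Step 2: the set $\Omega^0$.* Here $\bar q=\bar u$, and $|\Pi(\bar q+e)-\bar u|\ge\min\{|e|,\kappa\}$. In particular $|\Omega^0\cap\{|e|>\kappa\}|\le C\varepsilon^2$. Hölder's inequality gives
$$\|e\|_{L^2(\Omega^0)}\le C\varepsilon^{1/5}=:\delta .$$

*Step 3: the set $\Omega^-$.* Let $r=|\log\delta|^{-1/(2k)}$. For small $\rho$, Lemma 5 applies. The points it treats can be covered by $Cr^{-N}$ of its balls. By Lemma 3, the rest of $\Omega^-$ has measure at most $C(r^{2\theta_0}+r)$. Thus, for some $\theta_1>0$,
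$$\int_{\Omega^-}|e|\le C(r^{2\theta_0}+r)^{1/2}+Cr^{-N}\exp\big(-|\log\delta|^{1/2}\big)\le C|\log\rho|^{-\theta_1}.$$

*Step 4: the set $\Omega^+$ where $w$ is small.* Fix $t_0>0$ such that $D(w)\le\kappa$ in $\{w\le t_0\}$. By Kato's inequality and (1), the function $v=\min\{w,t_0\}$ satisfies
$$L_{\bar u}v\ge g:=(\bar u-u_c-D(w))\chi_{\{w<t_0\}} .$$
The function $g$ is bounded, and $g\ge2\kappa$ in $\Omega^+\cap\{w<t_0\}$. Lemma 1(ii) gives $(g,|e|)\le C\varepsilon$. Therefore
$$\int_{\{w<t_0\}}|e|\le C\varepsilon+C\int_{\Omega^-\cup\Omega^0}|e|\le C|\log\rho|^{-\theta_1}.$$

*Step 5: the remaining set.* We may assume $\varepsilon<t_0/4$. By the uniform Hölder continuity of $w$, every point of $\{w=t_0/2\}$ has a neighborhood of fixed radius inside $\{t_0/4<w<t_0\}$. Proposition 1(i) and Step 4 give $|e|\le C|\log\rho|^{-\theta_1}$ on $\{w=t_0/2\}$. The maximum principle for the coercive operator $L_{\bar u}$ extends this bound to $\{w>t_0/2\}$. Hence $\|e\|_1\le C|\log\rho|^{-\theta_1}$.

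*Step 6: the norms in (11).* Interpolation with $L^{5/2}(\Omega)$ gives $\|e\|\le C\|e\|_1^{1/6}$. For $t>0$, we split $\Omega$ into $\{|e|\le t\}$ and $\{|e|>t\}$ and use Lemma 1(i) to find
$$\|\nabla e\|_1\le C\sqrt t+C(\|e\|_1/t)^{1/4}.$$
If $e\neq0$, the choice $t=\|e\|_1^{1/3}$ yields $\|\sigma\|_*\le C\|e\|_{W^{1,1}(\Omega)}\le C\|e\|_1^{1/6}$. This proves (11) with $\theta=\theta_1/6$. ∎

## 5 Dual convergence and sufficient conditions for the Moreau-Yosida approximation

For $\gamma>0$, the regularized problem reads

$$\min_{u\in U_{ad}}\ J_\gamma(u):=J(G(u),u)+\frac\gamma2\|(y_c-G(u))_+\|^2.\tag{P$_\gamma$}$$

A control $u_\gamma$ is stationary for (P$_\gamma$) if
$$u_\gamma=\Pi(-p_\gamma/\nu),\qquad p_\gamma=p(u_\gamma,\lambda_\gamma),\qquad\lambda_\gamma=\gamma(y_c-G(u_\gamma))_+ .$$
The Lagrangian $\mathcal L(u,\mu)=J(G(u),u)+\int(y_c-G(u))\,d\mu$ has the second derivative
$$\mathcal L''(u,\mu)h^2=\int_\Omega\big(1-p(u,\mu)\,d_{yy}(x,G(u))\big)(G'(u)h)^2\,dx+\nu\|h\|^2$$
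with respect to $u$. The strong second order condition used in [12] is

$$\mathcal L''(\bar u,\bar\mu)h^2\ge\alpha\|h\|^2\quad\text{for all }h\in L^2(\Omega),\text{ with }\alpha>0.\tag{12}$$

Part (ii) below is the transfer result of [12, 13], with the hypothesis on the dual variables replaced by one on the data. Once (i) is known, its proof follows their ideas.

**Theorem 4.** *Let Assumption 1 hold, let $u_a,u_b\notin\mathcal E$, and let $\bar u$ be stationary for (P).*

*(i) If a sequence of stationary controls $u_\gamma$ of the problems (P$_\gamma$), with arbitrary parameters, converges to $\bar u$ in $L^2(\Omega)$, then $\lambda_\gamma\overset*\rightharpoonup\bar\mu$ and $p_\gamma\to\bar p$ in $L^2(\Omega)$.*

*(ii) Let (12) hold. There are $\delta,\tau>0$ such that, for each $\gamma$, the set $\mathcal U=\{u\in U_{ad}:\|u-\bar u\|\le\delta\}$ contains at most one stationary control $u_\gamma$. It satisfies*
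$$\mathcal L''(u_\gamma,\lambda_\gamma)h^2\ge\frac\alpha2\|h\|^2,\qquad J_\gamma(u)\ge J_\gamma(u_\gamma)+\frac\alpha4\|u-u_\gamma\|^2$$
*for all $h\in L^2(\Omega)$ and $u\in\mathcal U$. For large $\gamma$ it exists, and $\|u_\gamma-\bar u\|\le C\gamma^{-\tau}$.*

*(iii) Let Assumption 2 hold. For all small $\varepsilon>0$, all $\gamma$ and all stationary $u_\gamma$ with $\|u_\gamma-\bar u\|\le\varepsilon$,*
$$\|p_\gamma-\bar p\|+\|\lambda_\gamma-\bar\mu\|_*\le C|\log\varepsilon|^{-\theta}.$$
*If (12) holds as well, the controls in (ii) have dual error $O((\log\gamma)^{-\theta})$.*

*Proof.* If $\|\lambda_\gamma\|_1\ge C_0$, then $u_\gamma\equiv u_b$ by (5). This implies $G(u_\gamma)\ge\bar y\ge y_c$, and so $\lambda_\gamma=0$, a contradiction. Hence $\|\lambda_\gamma\|_1\le C_0$. Where $\lambda_\gamma>0$, we have $w\le\bar y-G(u_\gamma)$. Together with (4), this gives

$$\mathcal R(\lambda_\gamma)+\|p_\gamma-p(\bar u,\lambda_\gamma)\|\le C\|u_\gamma-\bar u\|.\tag{13}$$

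(i) By (13), every weak-$*$ cluster point of $\lambda_\gamma$ has residual zero, so it is a multiplier. By Theorem 1 it equals $\bar\mu$. The convergence of $p_\gamma$ follows.

(ii) Let $\mu=\bar\mu$, or let $\mu=\lambda_\gamma$ for a stationary $u_\gamma\in\mathcal U$. By (i) and (4), $\|p(u,\mu)-\bar p\|\to0$ as $\delta\to0$, uniformly in these $\mu$ and in $u\in\mathcal U$. For small $\delta$, we therefore have $\mathcal L''(u,\mu)h^2\ge\frac\alpha2\|h\|^2$ on $\mathcal U$.

For $\lambda\ge0$ we have $\frac\gamma2t_+^2\ge\lambda t-\lambda^2/(2\gamma)$, with equality if $\lambda=\gamma t_+$. Taylor's formula and stationarity thus give
$$J_\gamma(u)-J_\gamma(u_\gamma)\ge\mathcal L(u,\lambda_\gamma)-\mathcal L(u_\gamma,\lambda_\gamma)\ge\frac\alpha4\|u-u_\gamma\|^2 .$$
In particular, $\mathcal U$ contains no second stationary control.

Now let $u_\gamma$ minimize $J_\gamma$ on $\mathcal U$, and put $v=(y_c-G(u_\gamma))_+$. From $J_\gamma(u_\gamma)\le J_\gamma(\bar u)$ and Taylor's formula for $\mathcal L(\cdot,\bar\mu)$, we get
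$$\frac\alpha4\|u_\gamma-\bar u\|^2+\frac\gamma2\|v\|^2\le\int v\,d\bar\mu\le C\|v\|_\infty .$$
The functions $v$ are bounded in $C^{0,\beta}(\bar\Omega)$. Hence $\|v\|\le C\gamma^{-1/2}$ and $\|v\|_\infty\le C\|v\|^{2\beta/(2\beta+N)}$. This gives the rate. For large $\gamma$ the constraint $\|u-\bar u\|\le\delta$ is inactive, so $u_\gamma$ is stationary.

(iii) Combine (13), Theorem 3 and the rate in (ii). ∎

## 6 Examples

In both examples $N=2$, $A=-\Delta$, $d(y)=y$ and $\nu=1$. The problems are strictly convex, and $L=-\Delta+1$ does not depend on the control. We write $t=x_2$, and $\delta_b$ for the length measure on $\{t=b\}$. The adjoint equation becomes $L\bar q=y_d-\bar y+\bar\mu$.

### 6.1 Exceptional bounds occur

Let $\Omega=(0,1)\times(-3\pi/2,3\pi/2)$, $u_a=0$ and $u_b=1$. Let $\bar u=\bar u(t)\in[0,1]$ be smooth with compact support in $\{\pi<|t|<3\pi/2\}$, and put $y_c=G(\bar u)-\sin^2t$. Then Assumption 1 holds with a smooth $u_c$, the linearized Slater condition holds, and $S=\{t\in\{0,\pm\pi\}\}$.

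For small $s\ge0$, the function
$$q_s=\bar u-(\pi^2-t^2)_++s\sinh\big((\pi-|t|)_+\big)$$
satisfies $\Pi q_s=\bar u$. Moreover $Lq_s=f+\mu_s$, where $f\in L^\infty(\Omega)$ does not depend on $s$ and
$$\mu_s=(2\pi-s)(\delta_\pi+\delta_{-\pi})+2s\cosh(\pi)\,\delta_0\ge0 .$$
For $y_d=\bar y+f$, every such $\mu_s$ is a multiplier at $\bar u$. Smooth constraints and the Slater condition alone therefore do not imply uniqueness.

### 6.2 The logarithm cannot be removed

The next construction hides Hadamard's unstable solutions of the Cauchy problem inside the control-active set.

**Theorem 5.** *There is a linear-quadratic problem (P) on a rectangle, with $y_c=0$ and $y_d\in C^\infty(\bar\Omega)$, that satisfies Assumptions 1 and 2 and for which*
$$\|u_\gamma-\bar u\|\le C\gamma^{-\tau},\qquad c(\log\gamma)^{-3}\le\|p_\gamma-\bar p\|\le C(\log\gamma)^{-\theta}$$
*for all sufficiently large $\gamma$, with constants $c,C,\tau,\theta>0$.*

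*Proof.* *Step 1: the primal solution.* Let $\Omega=(0,\pi)\times(-3,3)$. Let $\varphi=\varphi(t)\ge0$ be even, smooth, nonzero and compactly supported in $\{2<|t|<3\}$. On $\{|t|\le2\}$, the function $L^{-1}\varphi$ is a positive multiple of $\cosh t$. We scale $\varphi$ so that it equals $\cosh t$ there. Comparison gives $L^{-1}\varphi\ge\cosh2/\cosh1>1$ for $|t|\ge2$.

Put $\bar u=\varphi-1$, $u_a=-1$ and $u_b=\max\varphi$. Then $\bar y=L^{-1}\varphi-1\ge0$ vanishes exactly on $\{t=0\}$. Assumption 2 holds with $u_c=0$.

*Step 2: a family of multipliers.* Let $\chi\in C_c^\infty(-2,2)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. With $\omega_n=\sqrt{n^2+1}$, define
$$q_0=\bar u-\exp(|t|)\chi(t),\qquad q_n=n^{-3}\cos(nx_1)\exp(-\omega_n|t|)\chi(2t)\quad(n\ge4).$$
These functions are mutually orthogonal in $L^2(\Omega)$, and $\|q_n\|^2\ge cn^{-7}$. They satisfy the Neumann condition and
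$$Lq_0=f_0+2\delta_0,\qquad Lq_n=f_n+2\omega_nn^{-3}\cos(nx_1)\,\delta_0$$
with smooth $f_0,f_n$. For $n\ge4$, $f_n$ is supported in $\{|t|\ge1/2\}$. Hence $\|f_n\|_{C^j(\bar\Omega)}\le C_jn^j\exp(-n/2)$ for every $j\ge0$.

For a sequence of signs $s=(s_n)_{n\ge4}$, let
$$q^s=q_0+\sum_{n\ge4}s_nq_n,\qquad y_d^s=\bar y+f_0+\sum_{n\ge4}s_nf_n\in C^\infty(\bar\Omega).$$
Since $\sum_{n\ge4}\omega_nn^{-3}<1$, we have $\Pi q^s=\bar u$, and $Lq^s-(y_d^s-\bar y)$ is a positive measure on $\{t=0\}$. So $\bar u$ solves (P) for every $y_d^s$, with adjoint state $-q^s$. Condition (12) holds, and Theorem 4 gives both upper bounds.

*Step 3: the regularized problem hardly sees high modes.* Let $-q_\gamma^s$ be the adjoint state of (P$_\gamma$) for the desired state $y_d^s$. The functional $J_\gamma$ is strongly convex with modulus $1$. On $U_{ad}$, its gradient is Lipschitz in $(y_d,\gamma)$ with a fixed constant. Its minimizer is therefore Lipschitz in $(y_d,\gamma)$. For $l\in\mathbb N$ and $\gamma,\gamma'\le\exp(l)$, the adjoint equation then gives
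$$\|q_\gamma^s-q_{\gamma'}^{s'}\|\le C\exp(l)\big(\|y_d^s-y_d^{s'}\|+|\gamma-\gamma'|\big).$$

Choose a set $\mathcal N_l\subset[\exp(l-1),\exp(l)]$ of at most $\exp(3l)$ points that is $\exp(-2l)$-dense in this interval. Let $\hat s$ arise from $s$ by setting $s_n=1$ for $n>32l$. For each $\gamma$ in the interval there is then $\gamma'\in\mathcal N_l$ with

$$\|q_\gamma^s-q_{\gamma'}^{\hat s}\|\le C\exp(-l).\tag{14}$$

*Step 4: choice of the signs.* Choose the signs independently and uniformly at random. Fix $\gamma'\in\mathcal N_l$ and condition on $s_4,\dots,s_{32l}$. The coefficients $b_n=(q_{\gamma'}^{\hat s},q_n)/\|q_n\|^2$ are then fixed. The $32l$ events $s_nb_n\le0$, $32l<n\le64l$, are independent, and each has probability at least $1/2$. By Hoeffding's inequality, the probability that fewer than $8l$ of them occur is at most $\exp(-4l)$.

A union bound over $\mathcal N_l$ and the Borel-Cantelli lemma show that, almost surely, at least $8l$ of these events occur for all large $l$ and all $\gamma'\in\mathcal N_l$. Fix such a sequence $s$. Bessel's inequality gives
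$$\|q_{\gamma'}^{\hat s}-q^s\|^2\ge\sum_{32l<n\le64l}|b_n-s_n|^2\|q_n\|^2\ge cl^{-6}.$$
With (14), we obtain $\|q_\gamma^s-q^s\|\ge cl^{-3}-C\exp(-l)$ for all $\gamma\in[\exp(l-1),\exp(l)]$ and all large $l$. This is the lower bound. ∎

By (13), the right-hand side of (11) therefore cannot be replaced by any positive power of $\rho$.

## 7 Conclusions

For state bounds of the form $y_c=G(u_c)$ with bounded $u_c$, uniqueness of the dual variables can be guaranteed from the constraints alone, however the active sets overlap. It holds whenever $u_c$ lies strictly between the control bounds, and for almost all control bounds when $u_c$ and the domain are smooth. In these cases the strong second order condition for (P) passes to the Moreau-Yosida regularization without further hypotheses.

Under Assumption 2, overlap does not affect uniqueness, but it can make the dual variables severely ill-conditioned. They are logarithmically stable, and in general no better, even when the controls converge at an algebraic rate. We have not determined the best exponent $\theta$. State bounds with kinks or with nonzero conormal derivative, boundary controls and parabolic equations are not covered by the results above.
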